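# A short proof of a stabilization theorem for 2D discrete switched systems with state delays under asynchronous switching

Claude

*Autonomous unpublished manuscript*

**Abstract:** Huang and Xiang gave sufficient conditions for a lagging state feedback to stabilize a switched Roesser system with constant state delays and norm-bounded uncertainty. The conditions are matrix inequalities with block-diagonal unknowns, an average dwell time bound, and a bound on the share of mismatched time. This note gives a short, self-contained proof of their theorem with the same decay rate. One scalar weight absorbs all decay, growth and switching factors, after which a single sum over the lattice telescopes. As in the original proof, the boundary data have finite support and decay is measured from a diagonal at or beyond the end of that support. The initial norm includes the delayed states, which corrects an index misprint in the original definition.

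## 1. Introduction

In the Roesser model [1] of a two-dimensional (2D) system, one part of the state is propagated along the rows of a lattice and the other along the columns. When the coefficients switch among several modes, the controller may learn of each switch late, so that a wrong gain is applied for a while. For 1D systems, this asynchronous switching has been analysed in [2, 3] with the average dwell time of Hespanha and Morse [4]. Conditions on the ratio of stable to unstable running time appear in [5].

Huang and Xiang carried these methods over to uncertain Roesser systems with state delays. Their main result is Theorem 1 of [6]. A journal version written with Karimi is [7], and the companion paper [8] treats actuator failures. All comparisons below refer to the text of [6], whose proof is the simplest earlier one that we know.

That proof builds one Lyapunov–Krasovskii functional for matched periods and another for mismatched periods. It estimates their increments and their jumps, and then chains these estimates along the switching instants in two separate cases. Finally, it reaches the design inequalities through congruences, Schur complements and a lemma on norm-bounded uncertainty.

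The proof given here has three short steps.

1. Evaluating the design inequality at one vector gives an inequality at each lattice point.
2. After multiplication by a scalar weight, the state and the delayed state enter a point with no more weight than they had on leaving earlier points.
3. The sum of the resulting inequalities telescopes along rows and columns.

No functional has to be compared across a switch, and the trajectory is never split into periods. No matrix lemma is quoted.

The ingredients have precedents. Summing a local energy inequality is the basic device of dissipativity theory [9]; see [10] for 2D systems. Treating the plant and controller modes as one signal is an idea of [3]. Time-varying functionals built to have no upward jumps at switches are used in [11]. The square completed in Lemma 1 is the one behind the easy half of Petersen's lemma [12]. The contribution of this note is the weight (16) and the resulting proof. The theorem itself belongs to [6].

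Section 2 fixes the model and the stability notion, and Section 3 contains the proof. Section 4 gives an example that can be checked by hand, and Section 5 concludes.

**Notations:** Symmetric matrices are ordered by semidefiniteness, and $*$ stands for a block determined by symmetry. We write $\|x\|$ for the Euclidean norm and $\|x\|_M^2=x^TMx$. The set $\mathcal D$ consists of the symmetric positive definite matrices $M=\mathrm{diag}\{M_h,M_v\}$ with blocks of sizes $n_1$ and $n_2$. A sum over $i+j=D$ runs over integers $i,j\ge0$. Finally, $\underline N=\{1,\dots,N\}$.

## 2. Problem formulation and preliminaries

Let $d_h,d_v\ge 0$ be integer delays, and put

$$\bar d=\max\{d_h,d_v\},\qquad \Lambda(r)=\mathrm{diag}\{r^{d_h}I_{n_1},\,r^{d_v}I_{n_2}\}.$$

The horizontal and vertical states are $x^h\in R^{n_1}$ and $x^v\in R^{n_2}$. At a point $(i,j)$ with $i,j\ge0$, write $m=i+j$ and

$$x=\begin{bmatrix}x^h(i,j)\\x^v(i,j)\end{bmatrix},\qquad x^+=\begin{bmatrix}x^h(i+1,j)\\x^v(i,j+1)\end{bmatrix},\qquad x_d=\begin{bmatrix}x^h(i-d_h,j)\\x^v(i,j-d_v)\end{bmatrix}.$$

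With plant mode $l=\sigma(m)\in\underline N$ and controller mode $k=\sigma'(m)\in\underline N$, the system is

$$x^+=\hat A^lx+\hat A_d^lx_d+\hat B^lu,\qquad u=K^kx. \tag{1}$$

Its matrices depend on an unknown $F=F^l(i,j)$ through

$$[\hat A^l\ \ \hat A_d^l\ \ \hat B^l]=[A^l\ \ A_d^l\ \ B^l]+H^lF\,[E_1^l\ \ E_2^l\ \ E_3^l],\qquad F^TF\le I. \tag{2}$$

The boundary data are the values of $x^h$ for $-d_h\le i\le0$, $j\ge 0$ and of $x^v$ for $-d_v\le j\le0$, $i\ge0$. They are arbitrary except that, for given positive integers $z_1,z_2$,

$$x^h(i,j)=0\quad(-d_h\le i\le0,\ j>z_1),\qquad x^v(i,j)=0\quad(-d_v\le j\le0,\ i>z_2). \tag{3}$$

The two signals start in the same mode. The plant changes mode at the integers $0<m_1<m_2<\cdots$. The controller adopts the mode $\sigma(m_\kappa)$ at the integer $m_\kappa+\Delta m_\kappa$, where

$$m_\kappa\le m_\kappa+\Delta m_\kappa<m_{\kappa+1}. \tag{4}$$

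An instant $m$ is *matched* if $\sigma'(m)=\sigma(m)$, and *mismatched* otherwise. The numbers of matched and mismatched instants in $[z,D)$ are $T^-(z,D)$ and $T^+(z,D)$, respectively.

**Definition 1** Put

$$S(D)=\sum_{i+j=D}\|x(i,j)\|^2,\qquad S_C(z)=\max_{\substack{0\le s\le d_h\\0\le t\le d_v}}\ \sum_{i+j=z}\left(\|x^h(i-s,j)\|^2+\|x^v(i,j-t)\|^2\right).$$

System (1) is *exponentially stable* from the diagonal $z$ if there are $\eta,c>0$ such that, for all uncertainties (2) and boundary data (3),

$$S(D)\le\eta e^{-c(D-z)}S_C(z)\qquad\text{for all }D\ge z. \tag{5}$$

**Remark 1** We take $z\ge\max\{z_1,z_2\}$, the restriction under which the proof in [6] works (see the proof of its Lemma 3). Also, the index range printed in Definition 1 of [6] leaves the delayed states out of the initial norm, and $S_C$ restores them. Section 4 shows that (5) can fail without either convention. Smaller values of $z$ are treated in Remark 4.

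**Definition 2** Let $N_\sigma(z,D)$ count the plant switches in the open interval $(z,D)$. The signal $\sigma$ has *average dwell time* $\tau_a>0$, with chatter bound $N_0\ge0$, if

$$N_\sigma(z,D)\le N_0+\frac{D-z}{\tau_a}\qquad\text{for all }D\ge z. \tag{6}$$

## 3. Main results

### 3.1. Stability analysis

The first lemma concerns a single lattice point, and the second performs the summation. Neither involves switching.

**Lemma 1** Let $r,\varepsilon>0$ and $X,Y\in\mathcal D$ satisfy

$$\begin{bmatrix}-rX&0&(AX)^T&X&(EX)^T\\ *&-\Lambda(r)Y&(A_dY)^T&0&(E_dY)^T\\ *&*&-X+\varepsilon HH^T&0&0\\ *&*&*&-Y&0\\ *&*&*&*&-\varepsilon I\end{bmatrix}\le0, \tag{7}$$

and put $P=X^{-1}$, $Q=Y^{-1}$. If $x^+=Ax+A_dx_d+HFy$, where $y=Ex+E_dx_d$ and $F^TF\le I$, then

$$\|x^+\|_P^2+\|x\|_Q^2\le\|x\|_{rP}^2+\|x_d\|_{\Lambda(r)Q}^2. \tag{8}$$

**Proof** Put $\phi=H^TPx^+$, and evaluate the quadratic form of (7) at the vector with blocks

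$$\left(Px,\ Qx_d,\ Px^+,\ Qx,\ y/\varepsilon\right).$$

The diagonal blocks contribute

$$-\|x\|_{rP}^2-\|x_d\|_{\Lambda(r)Q}^2-\|x^+\|_P^2+\varepsilon\|\phi\|^2-\|x\|_Q^2-\|y\|^2/\varepsilon.$$

Since $Ax+A_dx_d=x^+-HFy$, the other blocks contribute

$$2\|x^+\|_P^2-2\phi^TFy+2\|x\|_Q^2+2\|y\|^2/\varepsilon.$$

The total is nonpositive. It equals the left side of (8), minus the right side, plus

$$\varepsilon^{-1}\left(\|\varepsilon\phi-Fy\|^2+\|y\|^2-\|Fy\|^2\right)\ge0.$$

Hence (8) holds. ∎

**Lemma 2** Let the states satisfy (3), and let $z\ge\max\{z_1,z_2\}$. Let $P(m),Q(m)\in\mathcal D$ be given for all integers $m$, and put $Q_d(m)=\mathrm{diag}\{Q_h(m-d_h),\,Q_v(m-d_v)\}$. Suppose that at every point with $m=i+j\ge z$,

$$\|x^+\|_{P(m)}^2+\|x\|_{Q(m)}^2\le\|x\|_{P(m-1)}^2+\|x_d\|_{Q_d(m)}^2. \tag{9}$$

If $P(z-1)\le\gamma I$ and $Q(z-s)\le\gamma I$ for $1\le s\le\bar d$, then

$$\sum_{i+j=D}\|x(i,j)\|_{P(D-1)}^2\le(1+\bar d)\,\gamma\,S_C(z)\qquad\text{for all }D\ge z. \tag{10}$$

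**Proof** Move all terms of (9) to the left and sum over $z\le i+j<D$. In row $j$, where $0\le j\le D$, this range is $i_0\le i<i_1$ with $i_0=\max\{z-j,0\}$ and $i_1=D-j$. Put

$$a_i=\|x^h(i,j)\|^2_{P_h(i+j-1)},\qquad b_i=\|x^h(i,j)\|^2_{Q_h(i+j)}.$$

The horizontal terms of the row add up to

$$\sum_{i_0\le i<i_1}\left(a_{i+1}-a_i+b_i-b_{i-d_h}\right)=a_{i_1}-a_{i_0}+\sum_{s=1}^{d_h}\left(b_{i_1-s}-b_{i_0-s}\right).$$

Discard the nonnegative terms $b_{i_1-s}$. If $j>z$, then $i_0=0$, and $a_{i_0}$ and all $b_{i_0-s}$ vanish by (3). If $j\le z$, then $(i_0,j)$ lies on the diagonal $z$. The vertical terms telescope in the same way along the columns. Therefore the left side of (10) is at most

$$\sum_{i+j=z}\Big(\|x(i,j)\|^2_{P(z-1)}+\sum_{s=1}^{d_h}\|x^h(i-s,j)\|^2_{Q_h(z-s)}+\sum_{t=1}^{d_v}\|x^v(i,j-t)\|^2_{Q_v(z-t)}\Big), \tag{11}$$

which is at most $(1+\bar d)\gamma S_C(z)$. ∎

### 3.2. Controller design

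We index matched and mismatched operation alike by the pair $(k,l)$ of controller mode and plant mode.

**Theorem 1** (Huang and Xiang [6]) Consider system (1)–(4), and let $z\ge\max\{z_1,z_2\}$. Given $0<\alpha<1<\beta$, put

$$r_{kk}=\alpha,\qquad r_{kl}=\beta\ \ (k\ne l),\qquad \mu=(\alpha/\beta)^{\bar d},\qquad \lambda^-=-\ln\alpha,\qquad \lambda^+=\ln\beta.$$

Suppose there are $X^{kl},Y^{kl}\in\mathcal D$, scalars $\varepsilon_{kl}>0$ and matrices $W^k$ such that, with the gains $K^k=W^k(X^{kk})^{-1}$ and for all $k,l\in\underline N$,

$$\begin{bmatrix}-r_{kl}X^{kl}&0&\left((A^l+B^lK^k)X^{kl}\right)^T&X^{kl}&\left((E_1^l+E_3^lK^k)X^{kl}\right)^T\\ *&-\Lambda(r_{kl})Y^{kl}&(A_d^lY^{kl})^T&0&(E_2^lY^{kl})^T\\ *&*&-X^{kl}+\varepsilon_{kl}H^lH^{lT}&0&0\\ *&*&*&-Y^{kl}&0\\ *&*&*&*&-\varepsilon_{kl}I\end{bmatrix}\le0. \tag{12}$$

Write $P^{kl}=(X^{kl})^{-1}$ and $Q^{kl}=(Y^{kl})^{-1}$. Let $\mu_1,\mu_2>0$ satisfy $\mu_1\mu_2\mu\ge1$ and, for $k\ne l$,

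$$P^{ll}\le\mu_1P^{kl},\qquad P^{kl}\le\mu_2P^{kk},\qquad Q^{ll}\le\mu_1Q^{kl},\qquad Q^{kl}\le\mu_2\mu Q^{kk}. \tag{13}$$

Suppose finally that (6) holds and that, for some $\lambda^*\in(0,\lambda^-)$ and all $D\ge z$,

$$(\lambda^--\lambda^*)\,T^-(z,D)\ge(\lambda^++\lambda^*)\,T^+(z,D),\qquad \tau_a>\frac{\ln(\mu_1\mu_2)}{\lambda^*}. \tag{14}$$

Then the closed loop is exponentially stable from $z$, with rate $c=\lambda^*-\ln(\mu_1\mu_2)/\tau_a$.

**Proof** Let $\theta(m)=(\sigma'(m),\sigma(m))$ for $m\ge z$, extend it by $\theta(m)=\theta(z)$ for $m<z$, and put $r(m)=r_{\theta(m)}$. For $m>z$, let $g(m)$ be $1$, $\mu_1$, $\mu_2$ or $\mu_1\mu_2$ according as neither signal, only the controller, only the plant, or both switch at $m$. For $m\le z$, let $g(m)=1$. Then, for all $m$ and $0\le s\le\bar d$,

$$P^{\theta(m)}\le g(m)P^{\theta(m-1)},\qquad r(m)^sQ^{\theta(m)}\le g(m)\,r(m-1)^sQ^{\theta(m-1)}. \tag{15}$$

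Indeed, by (4), a plant switch is a move $(k,k)\to(k,l)$ and a controller switch is a move $(k,l)\to(l,l)$. For these moves, (15) follows from (13) and $\mu\beta^s\le\alpha^s\le\beta^s$. A simultaneous switch is their composition.

Define a positive weight on the integers by

$$w(z-1)=1,\qquad w(m-1)=g(m)\,r(m)\,w(m), \tag{16}$$

and put $P(m)=w(m)P^{\theta(m)}$, $Q(m)=w(m)Q^{\theta(m)}$. Multiplying (15) by $r(m)w(m)$ gives

$$r(m)P(m)\le P(m-1),\qquad r(m)^{s+1}Q(m)\le r(m-1)^sQ(m-1). \tag{17}$$

For $0\le d\le\bar d$, applying the second inequality $d$ times gives $r(m)^dQ(m)\le Q(m-d)$. Taking the horizontal block with $d=d_h$ and the vertical block with $d=d_v$, we get

$$\Lambda(r(m))\,Q(m)\le Q_d(m). \tag{18}$$

At a point with $m\ge z$, Lemma 1 applies by (1), (2) and (12) with $(k,l)=\theta(m)$. Multiply (8) by $w(m)$ and bound its right side by (17) and (18). The result is (9).

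Choose $\zeta_1,\zeta_2>0$ with $\zeta_2I\le P^{kl}\le\zeta_1I$ and $Q^{kl}\le\zeta_1I$ for all $k,l$. Since $w(z-s)=r(z)^{s-1}$ for $s\ge1$, Lemma 2 applies with $\gamma=\beta^{\bar d}\zeta_1$. Writing $C=(1+\bar d)\beta^{\bar d}\zeta_1/\zeta_2$, we obtain

$$S(D)\le\frac{C\,S_C(z)}{w(D-1)}=C\,\mu_2^{\,p}\,\mu_1^{\,q}\,\alpha^{T^-(z,D)}\beta^{T^+(z,D)}\,S_C(z), \tag{19}$$

where $p=N_\sigma(z,D)$ and $q$ is the number of controller switches in $(z,D)$.

The two kinds of switches alternate, so $|p-q|\le1$. The first inequality in (14) says that $\alpha^{T^-}\beta^{T^+}\le e^{-\lambda^*(D-z)}$. As $\mu_1\mu_2\ge1$, inequalities (6) and (19) now give (5) with the stated $c>0$ and

$$\eta=C\max\{\mu_1,\mu_1^{-1}\}\,(\mu_1\mu_2)^{N_0}.$$

∎

**Remark 2** The matrices $X^{kk},Y^{kk}$ are the $X^k,Y^k$ of [6]. Since $K^kX^{kk}=W^k$, condition (12) is inequality (18) of [6] when $k=l$, and inequality (19) of [6] when $k\ne l$. The strictness required there is not needed here. Conditions (13) and (14) are (22) and (21) of [6], with the denominators in the ratio condition cleared. The rate $c$ is the one in (37) of [6]. The design procedure is therefore unchanged: solve (12) for $k=l$ to find the gains, then for $k\ne l$, and then choose $\mu_1$, $\mu_2$ and $\lambda^*$.

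**Remark 3** Estimate (19) uses neither (6) nor (14). It holds whether $z$ and $D$ are matched or mismatched, for zero lags, and for delays that span many switches. Consequently, the bound in (5) holds at each individual $D$ at which (6) and (14) hold. The sum (11) has the shape of a Lyapunov–Krasovskii functional, but it enters only as the remainder of the telescoping.

**Remark 4** If $0\le z<\max\{z_1,z_2\}$, the only change in Lemma 2 is that the boundary terms of the rows $z<j\le z_1$ and the columns $z<i\le z_2$ must be kept. They carry weights $w(m)$ with $z-\bar d\le m<\max\{z_1,z_2\}$, which by (16) are bounded independently of $D$ and of the signals. So (5) holds with the same $c$ once the squared norms of these boundary values are added to $S_C(z)$. The constant $\eta$ then also depends on $\max\{z_1,z_2\}-z$.

## 4. Numerical example

The following example illustrates Theorem 1 and justifies Remark 1. Let $N=2$, $n_1=n_2=1$, $d_h=d_v=1$ and $z=z_1=z_2=1$. Take

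$$A^1=\begin{bmatrix}0&2\\2&0\end{bmatrix},\quad A^2=\begin{bmatrix}0&3\\3&0\end{bmatrix},\quad B^l=I,\quad A_d^l=H^l=E_1^l=0.1I,\quad E_2^l=E_3^l=0.$$

Choose $\alpha=1/2$, $\beta=2$, $X^{kl}=I$, $\varepsilon_{kl}=1$ and $W^k=K^k=-A^k$. Let $Q^{kl}=\rho_{kl}I$, with $\rho_{kk}=1/4$ and $\rho_{kl}=1/16$ for $k\ne l$. Eliminating every block of (12) except the third reduces it to

$$\frac{(k-l)^2}{r_{kl}-\rho_{kl}-0.01}+\frac{0.01}{r_{kl}\,\rho_{kl}}\le0.99,$$

where the denominators are positive. The left side is $0.08$ for $k=l$ and less than $0.6$ for $k\ne l$, so (12) holds strictly. Here $\mu=1/4$, and (13) holds with $\mu_1=4$ and $\mu_2=1$.

For $\lambda^*=\frac12\ln2$, condition (14) reads $T^-\ge3T^+$ and $\tau_a>4$. The signals with $m_\kappa=8\kappa$ and $\Delta m_\kappa=2$ satisfy it, with $\tau_a=8$ and $N_0=0$. Theorem 1 gives

$$S(D)\le\eta\,2^{-(D-1)/4}\,S_C(1).$$

Now set $F=0$ and consider two sets of boundary data.

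- Let $x^h(-1,1)=1$ be the only nonzero value. Then $S(1)=0$, while $x^h(1,1)=0.1$. For unit delays, the initial norm printed in [6] equals $S(1)$, so it cannot bound $S(2)$. The delayed states must be included.
- Let $x^h(0,1)=1$ be the only nonzero value. Then $S_C(0)=0$ and $S(1)=1$. Thus (5) fails for $z=0<z_1$ unless the remaining boundary data are included as in Remark 4.

## 5. Conclusion

The stabilization theorem of Huang and Xiang, with the conventions of Remark 1, follows from one evaluation of a quadratic form, one scalar weight and one telescoping sum. The argument keeps the original decay rate and needs only non-strict matrix inequalities. It treats matched and mismatched operation together. Constant delays are used in the telescoping step, and time-varying delays are not covered.
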